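\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,url}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\lb}{\overline{\lambda}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Du}{\mathbb{D}_{\mathrm{u}}}
\newcommand{\lu}{\ell^{\mathrm{uMix}}}
\newcommand{\ld}{\ell^{\mathrm{DAT}}}
\newcommand{\Lu}{\mathcal{L}^{\mathrm{uMix}}}
\newcommand{\Ld}{\mathcal{L}^{\mathrm{DAT}}}

\title{Untied MixUp Is Directional Adversarial Training:\\
A Proof by One Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Archambault, Mao, Guo and Zhang showed that Untied MixUp, which mixes both
inputs and labels, is equivalent to directional adversarial training (DAT),
which mixes inputs only. We prove this by a single cancellation. The
difference of the two policy-weighted losses changes sign when the segment
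joining two examples is read from its other end, so its mean is zero.
Equality of the expected losses in both directions, asymptotic equivalence,
and the case of ordinary MixUp all follow. The proof needs no splitting
lemma, no auxiliary Bernoulli variable and no bounded-differences inequality.
It covers arbitrary policies and gives almost sure convergence for integrable
losses.
\end{abstract}

\section{Introduction}

A large neural network can fit its training set in many ways, and not all of
them generalize. A common remedy is to train it also on synthetic examples.
These need labels, and there are two established ways to supply them.

One way, taken in adversarial training \cite{szegedy}, is to move an example
and keep its label. The other, taken in MixUp \cite{mixup}, is to interpolate
two examples and to interpolate their labels as well.

The two can lead to the same objective. Husz\'ar \cite{huszar} observed that
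MixUp with the Beta policy $\mathrm{B}(\alpha,\alpha)$ has the same expected
loss as a label-preserving scheme with policy $\mathrm{B}(\alpha+1,\alpha)$
(see also \cite[Proposition~1]{dip}). The authors of \cite{dat} obtained the
general result. They call the label-preserving schemes \emph{directional
adversarial training}, or DAT, and show that this class is equivalent to
\emph{Untied MixUp}, where the label weight is an arbitrary function of the
input weight. The equivalence holds in expectation and also asymptotically in
the number of sampled pairs.\footnote{Our numbering and comparisons refer to
the 2019 arXiv text of \cite{dat}. The convergence results also appear in the
thesis \cite{thesis}, whose proofs we have not examined.}

The proofs known to us first split a mixed-label loss into two single-label
losses, and then work to put the pieces back together. In \cite{dat} this
takes three separate integral computations. In \cite{huszar} and in the proof
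of \cite[Lemma~3.1]{zhang}, which treat ordinary MixUp with Beta policies, it
is done with a Bernoulli variable and conjugacy. For the asymptotic statement,
\cite{dat} outlines a further argument based on McDiarmid's inequality. This
suggests two questions.
\begin{enumerate}
\item Can the schemes be compared without splitting and reassembling the loss?
\item Can one comparison give both the exact and the asymptotic equivalence?
\end{enumerate}

The answer to both is yes. The two schemes evaluate the network at the same
point, so we may simply subtract their targets. The difference is odd under
reversal of the segment, and thus has mean zero under every symmetric
distribution of pairs. Choosing the empirical distribution gives the exact
statement. Choosing the sampling distribution gives the asymptotic one. This
proves all five theorems of \cite{dat}.

The symmetry itself is not new: swapping the examples and reflecting the
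weight are steps in \cite{huszar,dat,zhang}. Collecting the label weights that
reach a given input is used in \cite[Section~2.2]{chidambaram} to compute
MixUp-optimal classifiers. That an antisymmetric function of an exchangeable
pair has mean zero is classical \cite{stein}. Our contribution is identity
(\ref{eq:odd}) below and the reduction of the whole equivalence to it.

Complete proofs are given in the Supplementary Materials.

\section{MixUp as DAT by Cancellation}

\subsection{Models with Target-Linear Loss Functions}

We work in the setting of \cite{dat}. Let $\mathcal{X}$ and $\mathcal{Z}$ be
real vector spaces, let $\mathcal{D}\subset\mathcal{X}$ be a finite training
set, and let $F:\mathcal{X}\to\mathcal{Z}$ be the model, at any fixed value of
its parameters. Each $x\in\mathcal{D}$ has a target $z_x\in\mathcal{Z}$
encoding its label. A prediction $u$ and a target $v$ incur a real loss
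$\ell(u,v)$, which is \emph{target-linear}:
\begin{equation}\label{eq:linear}
\ell(u,av+bv')=a\,\ell(u,v)+b\,\ell(u,v')
\qquad\text{for all } a,b\in\mathbb{R}.
\end{equation}
Examples are the cross-entropy loss $-\sum_y v(y)\log u(y)$, for positive $u$,
and the negative-cosine loss $-u^{\mathrm T}v$.

We write $\overline{a}=1-a$. A distribution $Q$ on
$\mathcal{D}\times\mathcal{D}$ is \emph{symmetric} if $Q(x,x')=Q(x',x)$ for
all $x,x'$. A sequence $(x,x')_1^K$ of $K$ pairs is \emph{symmetric} if its
empirical distribution is.

A \emph{policy} is a probability distribution on $[0,1]$. We identify policies
with their densities relative to a finite measure $\mu$ that is invariant under
$\lambda\mapsto\lb$. The reader may take $\mu$ to be Lebesgue measure, as in
the formulas of \cite{dat}. For arbitrary policies, such as deterministic
ones, take $\mu$ to be the sum of the policies at hand and their mirror
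images.\footnote{The maps defined below do not depend on this choice.
Replacing $\mu$ by $\mu+\mu'$, with $\mu'$ also invariant, multiplies all
densities by one reflection-invariant function, which passes through the
formulas.} Identities between densities are meant $\mu$-almost everywhere. All
functions of $\lambda$, including the losses, are assumed Borel measurable.

\subsection{MixUp and Untied MixUp}

An \emph{Untied MixUp} scheme consists of a policy $p$ and a weighting
function $\gamma:[0,1]\to[0,1]$. Its loss on one training case is
\[
\lu(x,x',\lambda):=\ell\Big(F(\lambda x+\lb x'),\;
\gamma(\lambda)z_x+\overline{\gamma(\lambda)}\,z_{x'}\Big).
\]
Its \emph{overall loss} and \emph{expected overall loss} are
\begin{align*}
\Lu\big((x,x')_1^K,\lambda_1^K\big)
  &:=\frac1K\sum_{k=1}^K\lu(x_k,x'_k,\lambda_k),\\
\Lu\big((x,x')_1^K\big)
  &:=\frac1K\sum_{k=1}^K\E_{\Lambda\sim p}\,\lu(x_k,x'_k,\Lambda).
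\end{align*}
Ordinary \emph{MixUp} is the case $\gamma(\lambda)=\lambda$.

\subsection{Directional Adversarial Training (DAT)}

A \emph{DAT} scheme consists of a policy $q$. Its loss on one training case is
\[
\ld(x,x',\lambda):=\ell\big(F(\lambda x+\lb x'),\,z_x\big).
\]
The two versions of $\Ld$ are defined as above, with $\ld$ and $q$ in place of
$\lu$ and $p$. In every scheme the weights are drawn independently of the
pairs.

\subsection{Relationship between Untied MixUp and DAT}

Two maps between the families are defined in \cite{dat}. The map $\Du$ sends
$(p,\gamma)$ to the policy
\begin{equation}\label{eq:Du}
q(\lambda)=\gamma(\lambda)p(\lambda)+r(\lb),
\qquad\text{where } r(\lambda):=\overline{\gamma(\lambda)}\,p(\lambda).
\end{equation}
The map $\mathbb{U}$ sends $q$ to the scheme
\begin{equation}\label{eq:U}
p(\lambda)=\frac{q(\lambda)+q(\lb)}{2},\qquad
\gamma(\lambda)=\frac{q(\lambda)}{q(\lambda)+q(\lb)},
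\end{equation}
with $\gamma$ arbitrary where the denominator vanishes. Both maps produce
probability densities, because reflection preserves $\mu$. We call
$(p,\gamma)$ and $q$ \emph{matched} if $q=\Du(p,\gamma)$ or
$(p,\gamma)=\mathbb{U}(q)$. Every scheme in either family is thus matched to a
scheme in the other.

\begin{lem}\label{lem:odd}
If $(p,\gamma)$ and $q$ are matched, then
\begin{equation}\label{eq:odd}
p(\lambda)\,\lu(x,x',\lambda)-q(\lambda)\,\ld(x,x',\lambda)
=\ell\Big(F(\lambda x+\lb x'),\;r(\lambda)z_{x'}-r(\lb)z_x\Big).
\end{equation}
Consequently, if $(X,X')$ has any symmetric distribution, and $\Lambda\sim p$
and $\Upsilon\sim q$ are each independent of $(X,X')$, then
\begin{equation}\label{eq:mean}
\E\,\lu(X,X',\Lambda)=\E\,\ld(X,X',\Upsilon)
\end{equation}
whenever both sides exist in $[-\infty,\infty]$.
\end{lem}

The reason is visible on the right of (\ref{eq:odd}). The \emph{reversal}
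$(x,x',\lambda)\mapsto(x',x,\lb)$ leaves the prediction unchanged and negates
the target. The next two theorems are applications of (\ref{eq:mean}).

\begin{thm}[Theorems 3 and 4 of \cite{dat}]\label{thm:exact}
Let $(p,\gamma)$ and $q$ be matched. For every symmetric sequence
$(x,x')_1^K$ on which both expected overall losses exist,
\[
\Lu\big((x,x')_1^K\big)=\Ld\big((x,x')_1^K\big).
\]
\end{thm}

\begin{thm}[Theorem 5 of \cite{dat}]\label{thm:limit}
Let $(p,\gamma)$ and $q$ be matched. Draw $(X,X')_1^\infty$ i.i.d.\ from a
symmetric $Q$, $\Lambda_1^\infty$ i.i.d.\ from $p$, and $\Upsilon_1^\infty$
i.i.d.\ from $q$. If $\lu(X_1,X'_1,\Lambda_1)$ and $\ld(X_1,X'_1,\Upsilon_1)$
are integrable, then as $K\to\infty$,
\[
\Lu\big((X,X')_1^K,\Lambda_1^K\big)-\Ld\big((X,X')_1^K,\Upsilon_1^K\big)
\longrightarrow 0
\]
almost surely, and hence in probability.
\end{thm}

No moment condition is written in \cite{dat}, but the concentration bounds
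used there are informative only for bounded losses. Integrability is a weaker
requirement, and Section~\ref{sec:hyp} shows that it cannot simply be omitted.

\subsection{Relationship between MixUp and DAT}

For $\gamma(\lambda)=\lambda$, formula (\ref{eq:Du}) reads $q=\mathbb{D}(p)$,
where
\[
\mathbb{D}(p)(\lambda):=\lambda\big(p(\lambda)+p(\lb)\big).
\]
In this case Theorems \ref{thm:exact} and \ref{thm:limit} are Theorems 1 and 2
of \cite{dat}. Taking $p=\mathrm{B}(\alpha,\alpha)$ gives
$q=\mathrm{B}(\alpha+1,\alpha)$, as in \cite{huszar}.

It is also remarked in \cite{dat} that MixUp accounts for only part of DAT.
For completeness we identify that part. The equivalence above does not depend
on this result.

\begin{thm}\label{thm:image}
For a DAT policy $q$, the following are equivalent.
\begin{enumerate}
\item[(i)] Some MixUp policy $p$ has the same expected overall loss as $q$ for
every training set, every model with bounded target-linear losses, and every
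symmetric sequence.
\item[(ii)] $\lb\,q(\lambda)=\lambda\,q(\lb)$.
\end{enumerate}
\end{thm}

For example, the uniform policy violates (ii), so it is not equivalent to any
ordinary MixUp scheme.

\section{Discussion}

\subsection{Comparison with Earlier Proofs}

The earlier proofs are already elementary. The gain here is that three parts
of them become unnecessary.

\medskip\noindent\textbf{Splitting and reassembly.}
The argument of \cite{dat} splits the loss (Lemmas 4 and 5 there), transforms
one of the two resulting integrals, and merges them again. The conjugacy
argument \cite{huszar,zhang} adds a Bernoulli variable, reverses the order of
conditioning, and transforms one of two conditional expectations. Here there
is one term, and it is odd. No distribution of a transformed or conditioned
weight has to be computed.

\medskip\noindent\textbf{Separate proofs for the three maps.}
In \cite{dat}, each of $\mathbb{D}$, $\mathbb{U}$ and $\Du$ has its own chain
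of eight equalities. Here all three satisfy (\ref{eq:Du}), and so share the
identity (\ref{eq:odd}).

\medskip\noindent\textbf{Approximate symmetry.}
The asymptotic argument outlined in \cite{dat} first conditions on the sampled
pairs, which destroys their exact symmetry. It then needs concentration bounds
(Lemmas 2, 3 and 6 there) and an estimate of the remaining asymmetry, whose
details are omitted. We average over the pairs and the weights together. The
symmetry stays exact, and the two overall losses are sample averages with the
same mean.

\subsection{The Hypotheses}\label{sec:hyp}

\noindent\textbf{Linearity.}
The target in (\ref{eq:odd}) is a signed combination, which (\ref{eq:linear})
permits. If (\ref{eq:linear}) is known only for convex combinations, read
$\ell(u,az_x+bz_{x'})$ in (\ref{eq:odd}) as shorthand for
$a\ell(u,z_x)+b\ell(u,z_{x'})$. The proof is unchanged. It therefore also
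covers losses defined only on probability vectors, and the target-affine
losses mentioned in \cite{dat}.

\medskip\noindent\textbf{Integrability.}
Let $\mathcal{X}=\mathcal{Z}=\mathbb{R}$, $\mathcal{D}=\{0,1\}$, $z_0=z_1=1$
and $\ell(u,v)=uv$. Let $Q$ be uniform on $\{(0,1),(1,0)\}$. Take $p$ and $q$
uniform and $\gamma\equiv\frac12$, so that $(p,\gamma)=\mathbb{U}(q)$. Put
$F(s)=\tan(\pi(s-\frac12))$ for $0<s<1$ and $F(s)=0$ otherwise. If the two
schemes draw their weights independently, their $2K$ losses are independent
standard Cauchy variables. The difference of the overall losses is then Cauchy
with scale $2$ for every $K$, and does not tend to zero in probability.

\section{Concluding Remarks}

Matched Untied MixUp and DAT schemes differ by a term that is odd under
reversal, and this one fact gives their equivalence. Theorem \ref{thm:exact}
identifies the two expected objectives as functions of the model parameters.
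Theorem \ref{thm:limit}, like its counterpart in \cite{dat}, concerns one
parameter value at a time. Neither asserts that the two schemes follow the
same trajectory under stochastic gradient descent.

\begin{thebibliography}{10}

\bibitem{dat}
G.~P. Archambault, Y.~Mao, H.~Guo, and R.~Zhang.
\newblock MixUp as directional adversarial training.
\newblock arXiv:1906.06875, 2019.

\bibitem{chidambaram}
M.~Chidambaram, X.~Wang, Y.~Hu, C.~Wu, and R.~Ge.
\newblock Towards understanding the data dependency of Mixup-style training.
\newblock In \emph{ICLR}, 2022. arXiv:2110.07647.

\bibitem{durrett}
R.~Durrett.
\newblock \emph{Probability: Theory and Examples}, 5th edition.
\newblock Cambridge University Press, 2019.

\bibitem{huszar}
F.~Husz\'ar.
\newblock mixup: Data-dependent data augmentation.
\newblock inFERENCe blog, 2017.
\url{https://www.inference.vc/mixup-data-dependent-data-augmentation}.

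\bibitem{thesis}
G.~Perrault Archambault.
\newblock \emph{MixUp as Directional Adversarial Training: A Unifying
Understanding of MixUp and Adversarial Training}.
\newblock M.A.Sc.\ thesis, University of Ottawa, 2020.

\bibitem{dip}
T.~Shimada, S.~Yamaguchi, K.~Hayashi, and S.~Kobayashi.
\newblock Data interpolating prediction: Alternative interpretation of Mixup.
\newblock arXiv:1906.08412, 2019.

\bibitem{stein}
C.~Stein.
\newblock \emph{Approximate Computation of Expectations}.
\newblock Institute of Mathematical Statistics, 1986.

\bibitem{szegedy}
C.~Szegedy, W.~Zaremba, I.~Sutskever, J.~Bruna, D.~Erhan, I.~Goodfellow, and
R.~Fergus.
\newblock Intriguing properties of neural networks.
\newblock arXiv:1312.6199, 2013.

\bibitem{mixup}
H.~Zhang, M.~Cisse, Y.~N. Dauphin, and D.~Lopez-Paz.
\newblock mixup: Beyond empirical risk minimization.
\newblock In \emph{ICLR}, 2018. arXiv:1710.09412.

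\bibitem{zhang}
L.~Zhang, Z.~Deng, K.~Kawaguchi, A.~Ghorbani, and J.~Zou.
\newblock How does Mixup help with robustness and generalization?
\newblock In \emph{ICLR}, 2021. arXiv:2010.04819.

\end{thebibliography}

\clearpage
\section*{Supplementary Materials}

\subsection*{Proof of Lemma \ref{lem:odd}}

Matched schemes always satisfy (\ref{eq:Du}), since (\ref{eq:U}) gives
$\gamma(\lambda)p(\lambda)=r(\lb)=q(\lambda)/2$. By target-linearity, the left
side of (\ref{eq:odd}) is the loss of $F(\lambda x+\lb x')$ against the target
\[
\big(\gamma(\lambda)p(\lambda)-q(\lambda)\big)z_x+r(\lambda)z_{x'}
=r(\lambda)z_{x'}-r(\lb)z_x .
\]
This proves (\ref{eq:odd}).

Write $A=p\,\lu$, $B=q\,\ld$ and $\sigma(x,x',\lambda)=(x',x,\lb)$. By
(\ref{eq:odd}), $A-B$ changes sign under $\sigma$. That is,
$A+A\circ\sigma=B+B\circ\sigma$. If $R$ is the symmetric distribution of
$(X,X')$, then $\sigma$ preserves $R\times\mu$. Integrating against this
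measure gives $2\int A=2\int B$, which is (\ref{eq:mean}). \hfill$\Box$

\subsection*{Proof of Theorem \ref{thm:exact}}

In (\ref{eq:mean}), let $(X,X')$ have the empirical distribution of
$(x,x')_1^K$. The two sides are then the two expected overall losses.
\hfill$\Box$

\subsection*{Proof of Theorem \ref{thm:limit}}

Each overall loss is the average of the first $K$ terms of an i.i.d.\
integrable sequence. By the strong law of large numbers
\cite[Theorem~2.4.1]{durrett}, such an average converges almost surely to the
mean of one term. The two means are equal by (\ref{eq:mean}) with
$(X,X')\sim Q$. \hfill$\Box$

\medskip\noindent\emph{Remark.}
For convergence in probability with bounded losses, the case covered by the
argument of \cite{dat}, even the strong law is unnecessary. If both losses are
at most $M$ in absolute value, each average has variance at most $M^2/K$.
Their difference has mean zero and variance at most $4M^2/K$. By Chebyshev's
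inequality, its absolute value exceeds $\epsilon$ with probability at most
$4M^2/(K\epsilon^2)$.

\subsection*{Proof of Theorem \ref{thm:image}}

If (ii) holds, then
$\mathbb{D}(q)(\lambda)=\lambda q(\lambda)+\lb q(\lambda)=q(\lambda)$. So (i)
holds with $p=q$, by Theorem \ref{thm:exact}.

Conversely, let $p$ be as in (i). By Theorem \ref{thm:exact}, the DAT policies
$q$ and $\mathbb{D}(p)$ have the same expected overall losses. Take
$\mathcal{X}=\mathcal{Z}=\mathbb{R}$, $\mathcal{D}=\{0,1\}$, $z_x=x$,
$\ell(u,v)=uv$, and the threshold unit $F(s)=\mathbf{1}\{s\le\theta\}$. On the
symmetric sequence $((1,0),(0,1))$, the expected overall loss of a DAT policy
is half the mass it assigns to $[0,\theta]$. Since $\theta\in[0,1]$ is
arbitrary, $q=\mathbb{D}(p)$. Both sides of (ii) therefore equal
$\lambda\lb\big(p(\lambda)+p(\lb)\big)$. \hfill$\Box$

\end{document}
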